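\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Var}{Var}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\x}{\bs{x}}
\newcommand{\z}{\bs{z}}
\newcommand{\w}{\bs{w}}
\newcommand{\uu}{\bs{u}}
\newcommand{\vv}{\bs{v}}
\newcommand{\bb}{\bs{b}}
\newcommand{\g}{\bs{g}}
\newcommand{\h}{\bs{h}}
\newcommand{\bS}{\bs{S}}
\newcommand{\bth}{\bs{\theta}}
\newcommand{\bbe}{\bs{\beta}}
\newcommand{\bnu}{\bs{\nu}}
\newcommand{\bxi}{\bs{\xi}}
\newcommand{\that}{\hat{\bs{\theta}}}
\newcommand{\wstar}{\bs{w}_\star}
\newcommand{\sd}{{s^\star}}
\newcommand{\qd}{{q^\star}}
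\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nm}[1]{\lVert #1\rVert}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A Direct Proof of the Self-Consistent Equations\\
for Robust High-Dimensional Linear Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Why does a robustly trained linear classifier obey a few scalar equations in high dimension?
Vilucchio, Zdeborov\'a and Loureiro derive such equations for a latent space model and use them to compute the errors caused by consistent adversarial attacks.
Their proof rests on the convex Gaussian min-max theorem and on a general scalarization theorem built upon it.
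We give a self-contained proof that needs neither.
We add a little Gaussian noise to the optimality conditions and estimate the law of this noise given the solution.
Because the noise is Gaussian, the local fields must be Gaussian too, and the optimality conditions turn into the self-consistent equations.
The argument covers every non-negative, non-increasing convex loss, every link, and all training and attack norms of the original work.
It also shows when the equations have a solution and that the solution is unique, and it corrects their printed form.
\end{abstract}

\section{Introduction}

An adversarial attack is \emph{consistent} if it fools the model while leaving the score of the ground truth unchanged.
\citet{VZL} determine how often such attacks succeed against a linear classifier trained by robust empirical risk minimization (ERM) on noisy features of a latent variable.
Their main technical result, Theorem~4.8, states that the overlaps of the trained weights converge to the solution of eight self-consistent equations.
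Their Theorem~4.9 deduces the limits of the consistent errors.

That proof follows the standard route to exact asymptotics.
The risk is written as a min-max problem and compared with an auxiliary one through the convex Gaussian min-max theorem (CGMT) \citep{Gordon,TOH}.
The auxiliary problem is then reduced to a scalar saddle point problem, convergence of optimal values is turned into convergence of optimizers, and the scalar problem is differentiated.
The central steps are imported from \citet[Lemma~11 and Theorem~5]{Loureiro}.
Other routes to equations of this kind use the state evolution of message passing, cavity estimates, or the Kac--Rice formula together with random matrix theory.

We work with the optimality conditions alone.
After a small random perturbation, a change of variables gives the joint density of the data and the solution.
The difficult factor in this density is a determinant, as in the Kac--Rice approach of \citet{AMS}.
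We never evaluate it.
Given the solution, the perturbation depends only on a rank-two part of the data matrix, and this part changes the determinant by a factor of order one.
Appendix~\ref{app:related} discusses related work and the origin of each ingredient.

The \textbf{main contributions} are the following.
\begin{enumerate}
\item We show that the local fields of the perturbed problem are asymptotically Gaussian, using one change of variables and one computation with characteristic functions (Lemmas~\ref{lem:noise} and~\ref{lem:gauss}).
These two lemmas replace the CGMT and the scalarization.
\item We deduce the self-consistent equations (Theorem~\ref{thm:main}).
One monotonicity inequality controls the perturbation, and also gives concentration of the overlaps and uniqueness of their limit.
The loss needs no smoothness and no growth condition.
\item We obtain the limits of the consistent errors for every attack norm $q>1$ (Theorem~\ref{thm:metrics}).
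\end{enumerate}

\paragraph{Notations}
We write $|\bs a|_k$ for the usual $\ell^k$-norm, $|\bs a|=|\bs a|_2$, and $k^\star$ for the conjugate exponent of $k$.
With $p$ the number of features, vectors of \emph{any} length carry the normalized product and norms
\[
\ip{\bs a}{\bb}=\bs a^\top\bb/p,\qquad \nm{\bs a}_k=p^{-1/k}|\bs a|_k,\qquad \nm{\bs a}=\nm{\bs a}_2 .
\]
The proximal map of $f$ is $\mathcal P_f(a)=\argmin_t\{f(t)+(t-a)^2/2\}$.
We write $(a_j)\Rightarrow a$ if the average of $\psi(a_j)$ over $j$ tends to $\EE\psi(a)$ for every continuous $\psi$ of polynomial growth.
Equivalently, the empirical law converges weakly and each empirical moment is $O_\PP(1)$.
Limits of random quantities are in probability, and ``with high probability'' means with probability tending to one.

\section{Robust Training in the Latent Variable Model}

We use the latent variable model of \citet{Hastie}, normalized as in \citet{VZL}.

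\begin{assumption}[Data distribution]\label{asm:data}
The sizes $n,p,d$ diverge at fixed ratios $\alpha=n/d$ and $\gamma=d/p$. Put $\gamma_0=\min(\gamma,1)$.
The matrix $F\in\RR^{p\times d}$ has $F_{jj}=\sqrt{\gamma/\gamma_0}$ for $j\le\min(p,d)$ and zeros elsewhere.
The $n$ samples $(\x_i,y_i)$ are independent copies of the following pair.
Draw $\z\sim\NN(0,I_d/d)$.
Given $\z$, draw independently $\x\sim\NN(F\z,I_p/p)$ and a label $y=\pm1$ with $\PP(y=1\mid\z)=\varphi(\wstar^\top\z)$, where $\varphi:\RR\to[0,1]$ is measurable.
\end{assumption}

\begin{assumption}[Target weights]\label{asm:target}
The target satisfies $|\wstar|^2=d$. For some random variable $W$, both $(w_{\star j})_{j\le d}\Rightarrow W$ and $(w_{\star j})_{j\le\min(p,d)}\Rightarrow W$.
\end{assumption}

The features are independent Gaussians.
Write their variances as $\sigma_j^2/p$ and their covariances with the target score $\wstar^\top\z$ as $\beta_j/p$.
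Then $(\sigma_j^2,\beta_j)=(1+1/\gamma_0,\,w_{\star j}/\sqrt{\gamma\gamma_0})$ on the \emph{signal block} $j\le\min(p,d)$, and $(\sigma_j^2,\beta_j)=(1,0)$ outside it.
Hence $(\sigma_j,\beta_j)\Rightarrow(\sigma,\beta)$, where
\begin{equation}\label{eq:blocks}
(\sigma^2,\beta)=
\begin{cases}
(1+1/\gamma_0,\ W/\sqrt{\gamma\gamma_0})&\text{with probability }\gamma_0,\\
(1,\ 0)&\text{with probability }1-\gamma_0 .
\end{cases}
\end{equation}

\begin{assumption}[Robust ERM]\label{asm:erm}
The loss $\ell:\RR\to[0,\infty)$ is convex and non-increasing, and $\lambda>0$, $r\ge0$, $s\in(1,\infty]$ are fixed.
The estimator $\that\in\RR^p$ minimizes
\begin{equation}\label{eq:risk}
\mathcal L(\bth)=\sum_{i=1}^n\ \max_{|\bs\delta|_s\le rp^{-1/\sd}}\ell\big(y_i\bth^\top(\x_i+\bs\delta)\big)+\lambda|\bth|^2
=\sum_{i=1}^n\ell\big(y_i\bth^\top\x_i-r\nm{\bth}_\sd\big)+\lambda|\bth|^2 .
\end{equation}
\end{assumption}

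\begin{remark}[The target]
The general formulas of \citet{VZL} have $W\sim\NN(0,1)$, which is the limit for a uniformly drawn target.
For $s=2$, rotations of the signal block preserve the problem.
The law of the overlaps \eqref{eq:overlaps} below then depends on $\wstar$ only through its norm on that block, so their limits hold for \emph{every} target whose mean square on the block tends to one.
For $\gamma\le1$ this is automatic.
For $\gamma>1$ some condition is needed, since the target could be supported on unobserved coordinates.
\end{remark}

\section{High-Dimensional Asymptotics}

\subsection{The Self-Consistent Equations}

Let $T,G,H$ be independent standard Gaussians, and let $Y=\pm1$ be a label drawn from $T$ alone, with $\PP(Y=1\mid T)=\varphi(T)$.
Take these variables independent of $(\sigma,\beta)$, and put $S=YT$.
Call the parameters $(m,\tau,V,P,\bar m,\bar\tau,\bar V,\bar P)$ \emph{admissible} if $\tau>m^2$, if $V,P,\bar\tau>0$ and if $\bar V,\bar P\ge0$.
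They define
\begin{align}
U=U(S,H)&=\frac{\mathcal P_{V\ell}(a)-a}{V},\qquad a=mS-\sqrt{\tau-m^2}\,H-rP^{1/\sd},\label{eq:U}\\
\Theta=\Theta(\sigma,\beta,G)&=\argmin_{t\in\RR}\Big\{\Big(\lambda+\frac{\bar V\sigma^2}{2}\Big)t^2+\frac{\bar P}{\sd}|t|^\sd-\big(\sqrt\gamma\,\bar m\beta+\sqrt{\bar\tau}\,\sigma G\big)t\Big\}.\label{eq:Theta}
\end{align}
The self-consistent system consists of four channel equations and four prior equations:
\begin{equation}\label{eq:system}
\begin{cases}
\sqrt\gamma\,\bar m=\alpha\gamma\,\EE[SU]+\bar Vm\\
\bar\tau=\alpha\gamma\,\EE[U^2]\\
\bar V\sqrt{\tau-m^2}=\alpha\gamma\,\EE[HU]\\
\bar P=\alpha\gamma\,rP^{-1/s}\,\EE[U]
\end{cases}
\qquad\qquad
\begin{cases}
m=\EE[\beta\Theta]\\
\tau=\EE[\sigma^2\Theta^2]\\
V\sqrt{\bar\tau}=\EE[\sigma G\Theta]\\
P=\EE|\Theta|^\sd .
\end{cases}
\end{equation}

\begin{theorem}[Self-consistent equations]\label{thm:main}
Under Assumptions~\ref{asm:data}--\ref{asm:erm}, the system \eqref{eq:system} has at most one admissible solution.
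If it has one, then $(\sigma_j,\beta_j,\hat\theta_j)\Rightarrow(\sigma,\beta,\Theta)$, and in particular
\begin{equation}\label{eq:overlaps}
\frac{\wstar^\top F^\top\that}{d}\to m,\qquad
\frac{|F^\top\that|^2}{d}+\frac{|\that|^2}{p}\to\tau,\qquad
\frac{|\that|_\sd^\sd}{p}\to P .
\end{equation}
If it has none, then the estimator collapses: $(\hat\theta_j)\Rightarrow0$, and the three limits are zero.
\end{theorem}

For $s=2$ the prior equations are explicit.
With $\Lambda_0=2\lambda+\bar P+\bar V$ and $\Lambda_1=\Lambda_0+\bar V/\gamma_0$, they read
\begin{equation}\label{eq:s2}
\begin{aligned}
m&=\frac{\bar m}{\sqrt\gamma\,\Lambda_1},&
\tau&=\Big(1+\frac1{\gamma_0}\Big)\frac{\bar m^2+(1+\gamma_0)\bar\tau}{\Lambda_1^2}+\frac{(1-\gamma_0)\bar\tau}{\Lambda_0^2},\\
V&=\frac{1+\gamma_0}{\Lambda_1}+\frac{1-\gamma_0}{\Lambda_0},\qquad&
P&=\frac{\bar m^2+(1+\gamma_0)\bar\tau}{\Lambda_1^2}+\frac{(1-\gamma_0)\bar\tau}{\Lambda_0^2}.
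\end{aligned}
\end{equation}

\begin{remark}[Comparison with the printed statement]\label{rmk:printed}
Theorem~\ref{thm:main} is Theorem~4.8 of \citet{VZL}, including the version for general $s$ in their appendix, with the following corrections.
\begin{itemize}
\item Their prior equations for $s=2$ cannot hold as printed.
For $\gamma>1$ they give $\tau=P$, whereas the definitions in \eqref{eq:overlaps} force $\tau=2P$.
For $\gamma<1$ they have only one denominator, although their appendix treats the two blocks separately.
The correct equations are \eqref{eq:s2}.
\item Our first three channel equations are exactly theirs (Appendix~\ref{app:rewrite}).
In the fourth, the printed prefactor $2rP^{1/s}$ becomes $\alpha\gamma rP^{-1/s}$.
\item Their setting allows $\lambda=0$, but their proof takes coercivity from the regularizer, and the statement fails without it.
For example, if $\lambda=r=0$ and $p>n$, the logistic risk has no minimizer.
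\item Collapse does occur.
By the optimality conditions \eqref{eq:kkt}, $\that=0$ whenever $\nm{\sum_iy_i\x_i}_s\le rn/p$.
For $s<\infty$ and large $r$, this holds with high probability.
\end{itemize}
\end{remark}

The proof is in Appendix~\ref{app:proofs}, and its idea is short.
We add noise $\eta\bxi$ to the optimality conditions, with $\bxi$ standard Gaussian and $\eta$ small.
Given the solution, the first block of $\bxi$ behaves like
\[
a\,\g+\sqrt{1-a^2}\,\bs\zeta,\qquad 0<a\le1 .
\]
Here $\bs\zeta$ is a fresh Gaussian vector, and $\g$ is the normalized local field acting on the weights, with its Onsager correction.
That correction comes out of the formula for Gaussian regression.
The entries of $\bxi$ and of $\bs\zeta$ have Gaussian empirical laws, so dividing characteristic functions shows that the entries of $\g$ do too.
The same reasoning applies to the field acting on the samples.
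Written in terms of these two fields, the optimality conditions are \eqref{eq:U}--\eqref{eq:system} with averages in place of expectations.

\subsection{The Consistent Errors}

A consistent attack replaces the latent variable $\z$ of a fresh sample by $\z+\bs\delta$, where $\wstar^\top\bs\delta=0$ and $|\bs\delta|_q\le\tilde\varepsilon d^{-1/\qd}$.
The prediction becomes $\sign\that^\top(\x+F\bs\delta)$.
Given the training data, $E^{\rm cns}_{\rm rob}$ is the probability that some such attack produces a wrong prediction.
The boundary error $E^{\rm cns}_{\rm bnd}$ is the probability that this happens and that the unattacked prediction is correct.

\begin{theorem}[Consistent errors]\label{thm:metrics}
In the setting of Theorem~\ref{thm:main}, suppose that the admissible solution exists, and fix $q\in(1,\infty]$ and $\tilde\varepsilon\ge0$. Then
\[
E^{\rm cns}_{\rm rob}\to\PP\big(mS+\sqrt{\tau-m^2}\,H<\tilde\varepsilon\,\mathcal C\big),\qquad
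E^{\rm cns}_{\rm bnd}\to\PP\big(0<mS+\sqrt{\tau-m^2}\,H<\tilde\varepsilon\,\mathcal C\big).
\]
Here, with $\Theta_1$ the value of $\Theta$ in the first case of \eqref{eq:blocks},
\[
\mathcal C^\qd=\min_{\kappa\in\RR}\Big\{\frac{\gamma_0}{\gamma}\,\EE\big|\sqrt{\gamma/\gamma_0}\,\Theta_1-\kappa W\big|^\qd+\Big(1-\frac{\gamma_0}{\gamma}\Big)\EE|\kappa W|^\qd\Big\}.
\]
\end{theorem}

For the noiseless link $S=|T|$, and the two probabilities are the Gaussian integrals in Theorem~4.9 of \citet{VZL}.

\section{Conclusions}

The self-consistent equations of robust ERM are its optimality conditions, written in terms of two fields with Gaussian empirical laws.
The Gaussianity of these fields can be read off from a small added noise.
Convexity then supplies stability, concentration and uniqueness.

\paragraph{Limitations and future work.}
We remove the noise by a diagonal argument, so we obtain no rate of convergence.
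We do not treat those cases of $\lambda=0$ in which a minimizer exists.
Lemma~\ref{lem:noise} uses only that the optimality conditions are monotone and solvable, so it may be useful for other Gaussian saddle point problems.

\begin{thebibliography}{99}\small
\bibitem[Asgari et~al.(2025)]{AMS}
K.~Asgari, A.~Montanari and B.~Saeed. Local minima of the empirical risk in high dimension: general theorems and convex examples. arXiv:2502.01953, 2025.
\bibitem[Bayati and Montanari(2011)]{BM}
M.~Bayati and A.~Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. \emph{IEEE Trans. Inf. Theory}, 57, 2011.
\bibitem[Bellec(2022)]{Bellec}
P.~C. Bellec. Observable adjustments in single-index models for regularized M-estimators. arXiv:2204.06990, 2022.
\bibitem[Bellec and Koriyama(2023)]{BK}
P.~C. Bellec and T.~Koriyama. Existence of solutions to the nonlinear equations characterizing the precise error of M-estimators. arXiv:2312.13254, 2023.
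\bibitem[Bolthausen(2014)]{Bolthausen}
E.~Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model. \emph{Comm. Math. Phys.}, 325, 2014.
\bibitem[Chaudhuri et~al.(2011)]{CMS}
K.~Chaudhuri, C.~Monteleoni and A.~D. Sarwate. Differentially private empirical risk minimization. \emph{J. Mach. Learn. Res.}, 12, 2011.
\bibitem[Donoho and Montanari(2016)]{DM}
D.~Donoho and A.~Montanari. High dimensional robust M-estimation: asymptotic variance via approximate message passing. \emph{Probab. Theory Related Fields}, 166, 2016.
\bibitem[El~Karoui(2018)]{EK}
N.~El~Karoui. On the impact of predictor geometry on the performance on high-dimensional ridge-regularized generalized robust regression estimators. \emph{Probab. Theory Related Fields}, 170, 2018.
\bibitem[Evans and Gariepy(1992)]{EG}
L.~C. Evans and R.~F. Gariepy. \emph{Measure Theory and Fine Properties of Functions}. CRC Press, 1992.
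\bibitem[Gordon(1988)]{Gordon}
Y.~Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\RR^n$. In \emph{Geometric Aspects of Functional Analysis}, Springer, 1988.
\bibitem[Hastie et~al.(2022)]{Hastie}
T.~Hastie, A.~Montanari, S.~Rosset and R.~J. Tibshirani. Surprises in high-dimensional ridgeless least squares interpolation. \emph{Ann. Statist.}, 50, 2022.
\bibitem[Javanmard and Soltanolkotabi(2020)]{JS}
A.~Javanmard and M.~Soltanolkotabi. Precise statistical analysis of classification accuracies for adversarial training. arXiv:2010.11213, 2020.
\bibitem[Kashin(1977)]{Kashin}
B.~S. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. \emph{Math. USSR Izv.}, 11, 1977.
\bibitem[Loureiro et~al.(2021)]{Loureiro}
B.~Loureiro, C.~Gerbelot, H.~Cui, S.~Goldt, F.~Krzakala, M.~M\'ezard and L.~Zdeborov\'a. Learning curves of generic features maps for realistic datasets with a teacher-student model. \emph{NeurIPS}, 2021. arXiv:2102.08127.
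\bibitem[Malik and Hassibi(2026)]{MH}
V.~Malik and B.~Hassibi. Deriving approximate message passing from the convex Gaussian min-max theorem. arXiv:2606.27769, 2026.
\bibitem[Montanari et~al.(2019)]{MRSY}
A.~Montanari, F.~Ruan, Y.~Sohn and J.~Yan. The generalization error of max-margin linear classifiers. arXiv:1911.01544, 2019.
\bibitem[Taheri et~al.(2020)]{TPT}
H.~Taheri, R.~Pedarsani and C.~Thrampoulidis. Asymptotic behavior of adversarial training in binary classification. arXiv:2010.13275, 2020.
\bibitem[Thrampoulidis et~al.(2015)]{TOH}
C.~Thrampoulidis, S.~Oymak and B.~Hassibi. Regularized linear regression: a precise analysis of the estimation error. \emph{COLT}, 2015.
\bibitem[Thrampoulidis et~al.(2018)]{TAH}
C.~Thrampoulidis, E.~Abbasi and B.~Hassibi. Precise error analysis of regularized M-estimators in high dimensions. \emph{IEEE Trans. Inf. Theory}, 64, 2018.
\bibitem[Vershynin(2018)]{Vershynin}
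R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem[Vilucchio et~al.(2026)]{VZL}
M.~Vilucchio, L.~Zdeborov\'a and B.~Loureiro. On the existence of consistent adversarial attacks in high-dimensional linear classification. \emph{ICML}, 2026. arXiv:2506.12454.
\bibitem[Zhang et~al.(2026)]{ZLTL}
T.~Zhang, C.~Louart, M.~Tiomoko and Z.~Liao. An asymptotic one-sample surrogate for non-Gaussian ERM with general convex regularization. arXiv:2611.27754, 2026.
\end{thebibliography}

\appendix

\section{Further Related Works}\label{app:related}

\paragraph{Exact Asymptotics:}
\citet{TAH} developed the CGMT analysis of M-estimators, and \citet{TPT} and \citet{JS} applied it to adversarial training of classifiers.
The general theorem of \citet{Loureiro} assumes a bound on the subgradients of the loss that the exponential loss violates.
It also describes only Lipschitz functions of the weights, which excludes the normalized $\ell^k$-norms with $k>2$.
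Lemmas~\ref{lem:bound} and~\ref{lem:moments} below handle these two cases.
Message passing \citep{DM} and leave-one-out estimates \citep{EK} give other proofs in regression.
\citet{ZLTL} treat non-Gaussian data and smooth losses by a cavity interpolation.

\paragraph{Closest Methods:}
\citet{AMS} also start from a Kac--Rice formula for the optimality conditions.
They evaluate its determinant by random matrix theory and minimize the resulting rate function.
Changing variables from a random linear perturbation to the minimizer, and bounding the ratio of Jacobians under a low-rank change of the data, is the argument of \citet{CMS} in differential privacy.
Small Gaussian perturbations are a standard device in spin glass theory, and \citet{ZLTL} use them as well.
Our splitting of the Gaussian matrix is that of \citet{Bolthausen} and \citet{BM}.
\citet{Bellec} derives proximal representations with data-dependent coefficients, similar to \eqref{eq:coord}.
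Definition~\ref{def:sc} is an approximate form of the optimality conditions of Gordon's auxiliary problem, which \citet{MH} assume to hold at the true solution.
The step that is new, to our knowledge, is to deduce the Gaussianity of the fields from the conditional law of the noise.

\paragraph{Auxiliary Estimates:}
Lemma~\ref{lem:unique} expresses the convexity that \citet{MRSY} and \citet{BK} use to study such systems in a Hilbert space.
Inequality \eqref{eq:kashin} is of the type introduced by \citet{Kashin}, and we prove it by the usual net argument.
Lemma~\ref{lem:moments} is a crude leave-one-feature-out bound in the spirit of \citet{EK}.

\section{Proofs of the Main Results}\label{app:proofs}

Besides elementary convex analysis and probability, we use three textbook facts.
\begin{itemize}
\item A Lipschitz map $\Psi:\RR^N\to\RR^N$ is differentiable almost everywhere. If it is bijective and $\Psi(\bb)$ has density $f$, then $\bb$ has density $f(\Psi(\bb))\,|\det\Psi'(\bb)|$ \citep[Chapter~3]{EG}.
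\item An $n\times p$ matrix with independent $\NN(0,1/p)$ entries has, for fixed $n/p$, bounded operator norm with high probability \citep[Theorem~4.4.5]{Vershynin}.
\item The unit sphere of $\RR^k$ has a $t$-net of at most $(1+2/t)^k$ points \citep[Corollary~4.2.13]{Vershynin}.
\end{itemize}
Constants $C$ do not depend on the dimensions, and depend on the noise level $\eta$ only where indicated.

\subsection{Problem Simplification}

Let $X$ have rows $y_i\x_i^\top$.
A vector $\bth$ minimizes \eqref{eq:risk} if and only if there are $\uu\in\RR^n$ and $\bnu\in\RR^p$ with
\begin{equation}\label{eq:kkt}
X^\top\uu=2\lambda\bth+r\nm{\uu}_1\bnu,\qquad
-u_i\in\partial\ell\big((X\bth)_i-r\nm{\bth}_\sd\big),\qquad
\bnu\in\partial\nm{\bth}_\sd .
\end{equation}
Here $u_i\ge0$, and the last condition means $\nm{\bnu}_s\le1$ and $\ip{\bnu}{\bth}=\nm{\bth}_\sd$.

\begin{lemma}[A priori bound]\label{lem:bound}
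With high probability, every solution of \eqref{eq:kkt} has $\nm{\bth}+\nm{\uu}\le C$.
On the same event, this remains true when any one column of $X$ is set to zero.
\end{lemma}

\begin{proof}
Put $t_i=(X\bth)_i-r\nm{\bth}_\sd$.
Convexity and $\ell\ge0$ give $u_i(1+t_i)\le\ell(-1)$, and \eqref{eq:kkt} gives $\ip{\uu}{\bs t}=2\lambda\nm{\bth}^2$.
Thus $\nm{\uu}_1+2\lambda\nm{\bth}^2\le\alpha\gamma\,\ell(-1)$.
For a Lipschitz loss the $u_i$ are bounded and we are done.

In general, \eqref{eq:kkt} now bounds $\nm{X^\top\uu}_1$, so it suffices to show that with high probability
\begin{equation}\label{eq:kashin}
\nm{\uu}\le C\big(\nm{\uu}_1+\nm{X^\top\uu}_1\big)\qquad\text{for all }\uu\in\RR^n .
\end{equation}
The signs $y_i$ do not affect this statement, so we may take the entries of $X$ independent $\NN(0,\sigma_j^2/p)$.
Let the constant $L$ bound the operator norm of $X$ with high probability.
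For fixed $\uu$ with $\nm{\uu}=1$, the entries of $X^\top\uu$ are independent Gaussians of variance at least one.
By Chernoff's bound, $\nm{X^\top\uu}_1\ge1/2$ except with probability $e^{-c_0p}$, for some $c_0>0$.
Take $k=\lceil\epsilon n\rceil$ with $\epsilon>0$ so small that $\binom nk(1+8L)^k\le e^{c_0p/2}$ for large $p$.
A union bound over a $1/(4L)$-net for each support gives $\nm{X^\top\uu}_1\ge\nm{\uu}/4$ for all $k$-sparse $\uu$.
Split a general $\uu$ as $\uu'+\uu''$, where $\uu'$ keeps the $k$ entries of largest modulus.
Then $|u_i''|\le p\nm{\uu}_1/k$ and $\nm{\uu'}\le4\nm{X^\top\uu}_1+4L\nm{\uu''}$, which proves \eqref{eq:kashin}.
Setting a column to zero changes $\nm{X^\top\uu}_1$ by at most $L\nm{\uu}/\sqrt p$, which the left side absorbs.
\end{proof}

We next separate the labels from the rest of the randomness.
Let $S_i=y_i\wstar^\top\z_i$ and $D=\operatorname{diag}(\sigma_j)$.
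The vector $\bbe$ is supported where $\sigma_j=\sigma_1$, and $\nm{\bbe}^2\le\sigma_1^2-1$. Therefore
\[
B:=(D^2-\bbe\bbe^\top/p)^{1/2}=D-c\,\bbe\bbe^\top/p\quad\text{for some }c\in(0,1],\qquad I\preceq B\preceq\sigma_1I .
\]
The residual of $\x$ after regression on $\wstar^\top\z$ is $\NN(0,B^2/p)$ and independent of $(\wstar^\top\z,y)$.
By symmetry, this stays true after multiplication by $y$. Hence
\[
X\bth=\ip{\bbe}{\bth}\bS+ZB\bth ,
\]
where $Z$ has independent $\NN(0,1/p)$ entries and is independent of $\bS$.

From now on $\w=B\bth$ and $\vv=(\w,\uu)\in\RR^{p+n}$.
Define the antisymmetric matrix $A$ by $A\vv=(Z^\top\uu,-Z\w)$.
Let $M(\vv)$ be the set of $\bb=(\bb_1,\bb_2)$ such that, for some $\bnu\in\partial\nm{\bth}_\sd$,
\begin{equation}\label{eq:M}
B\bb_1=2\lambda\bth+r\nm{\uu}_1\bnu-\ip{\bS}{\uu}\bbe,\qquad
-u_i\in\partial\ell\big(\ip{\bbe}{\bth}S_i-r\nm{\bth}_\sd-b_{2i}\big).
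\end{equation}
The map $M$ does not involve $Z$, and \eqref{eq:kkt} reads $A\vv\in M(\vv)$.
Let $\hat\vv=(B\that,\hat\uu)$ be a solution.
Below, $\Delta$ denotes an unprimed quantity minus its primed counterpart.

\begin{lemma}[Monotonicity]\label{lem:mono}
If $\bb\in M(\vv)$ and $\bb'\in M(\vv')$, then
\begin{equation}\label{eq:mono}
\ip{\Delta\bb}{\Delta\vv}\ge2\lambda\nm{\Delta\bth}^2 .
\end{equation}
For every $Z$, every $\eta>0$ and every $\bxi\in\RR^{p+n}$, exactly one $\vv$ satisfies
\begin{equation}\label{eq:pert}
A\vv+\eta(\bxi-\vv)\in M(\vv).
\end{equation}
It obeys $\nm{\vv-\hat\vv}\le\nm{\bxi-\hat\vv}$ and $2\lambda\nm{\bth-\that}^2\le\eta\nm{\bxi-\hat\vv}^2$.
\end{lemma}

\begin{proof}
Put $R=r\,\Delta\nm{\uu}_1\,\Delta\nm{\bth}_\sd-\ip{\bS}{\Delta\uu}\ip{\bbe}{\Delta\bth}$.
Since $\ip{\bnu}{\Delta\bth}\ge\Delta\nm{\bth}_\sd\ge\ip{\bnu'}{\Delta\bth}$, the first relation in \eqref{eq:M} gives $\ip{\Delta\bb_1}{\Delta\w}\ge2\lambda\nm{\Delta\bth}^2+R$.
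Since $\partial\ell$ is monotone and $\uu,\uu'\ge0$, the second gives $\ip{\Delta\bb_2}{\Delta\uu}\ge-R$.
Their sum is \eqref{eq:mono}.
As $A$ is antisymmetric, \eqref{eq:mono} implies uniqueness in \eqref{eq:pert}.

For existence, let $\ell_\eta(t)=\min_x\{\ell(x)+(x-t)^2/(2\eta)\}$.
This function is convex, non-increasing and differentiable, and $u=-\ell_\eta'(t)$ satisfies $-u\in\partial\ell(t+\eta u)$.
So \eqref{eq:pert} is the optimality condition for the strongly convex function
\[
\bth\mapsto\sum_i\ell_\eta\big((X\bth)_i-r\nm{\bth}_\sd-\eta\xi_{2i}\big)+\lambda|\bth|^2+\tfrac\eta2|B\bth-\bxi_1|^2 .
\]
Finally, \eqref{eq:mono} for $\vv$ and $\hat\vv$ gives
$2\lambda\nm{\bth-\that}^2+\eta\nm{\vv-\hat\vv}^2\le\eta\ip{\bxi-\hat\vv}{\vv-\hat\vv}$.
Both bounds follow by Cauchy--Schwarz.
\end{proof}

\subsection{Conditioning on the Solution}

Fix $\eta\in(0,1]$, and let $\bxi\sim\NN(0,I_{p+n})$ be independent of the data.
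Let $\vv$ solve \eqref{eq:pert}.
By the two lemmas, with high probability
\begin{equation}\label{eq:close}
\nm{\vv}\le C,\qquad\nm{\bth-\that}^2\le C\eta .
\end{equation}
Consider the field $\bb=A\vv+\eta\bxi$.
It satisfies $\bb-\eta\vv\in M(\vv)$.
By Lemma~\ref{lem:mono} with $Z=0$, this relation determines $\vv=J(\bb)$, for a map $J$ on $\RR^{p+n}$ that does not involve $Z$.
By \eqref{eq:mono},
\begin{equation}\label{eq:J}
\ip{\Delta\bb}{\Delta J(\bb)}\ge\eta\nm{\Delta J(\bb)}^2 ,
\end{equation}
so $J$ is Lipschitz.

Suppose for a moment that $\vv$ is frozen, that is, treated as a deterministic vector.
Then $A\vv+\eta\bxi$ is a centered Gaussian vector with covariance
\[
\Sigma=\begin{pmatrix}\bar\rho^2I_p&-\w\uu^\top/p\\-\uu\w^\top/p&\rho^2I_n\end{pmatrix},
\qquad\rho=\sqrt{\nm{\w}^2+\eta^2},\quad\bar\rho=\sqrt{\nm{\uu}^2+\eta^2} .
\]
Given that this vector equals $\bb$, the noise $\bxi$ has law
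\[
Q=\NN\big(\eta\Sigma^{-1}\bb,\ I-\eta^2\Sigma^{-1}\big).
\]
The next lemma says that events which are rare under $Q$ are also rare when $\vv=J(\bb)$ is the true solution.

\begin{lemma}[The noise given the solution]\label{lem:noise}
Almost surely, $\PP(\bxi\in E\mid\bb,\bS)\le C_\eta\,Q(E)^{1/2}$ for every Borel set $E$.
\end{lemma}

\begin{proof}
Condition on $\bS$.

\emph{Step 1: Change of variables.}
For each $Z$, the map $\bb\mapsto\bxi=(\bb-AJ(\bb))/\eta$ is Lipschitz, and it is bijective by Lemma~\ref{lem:mono}.
Hence $(Z,\bb)$ has density proportional to
\[
\exp\Big(-\frac p2|Z|_{\rm F}^2-\frac{|\bb-A\vv|^2}{2\eta^2}\Big)\,\mathcal D(Z),\qquad\mathcal D(Z)=|\det(I-AK)| ,
\]
where $\vv=J(\bb)$, $K=J'(\bb)$, and $|\cdot|_{\rm F}$ is the Frobenius norm.
Fix a point $\bb$ where $J$ is differentiable.
Without the factor $\mathcal D$, this is the conditional density of $Z$ in the frozen model.

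Write $Z=Z_0+Z_1$ with $Z_1=\Pi_{\uu}Z\,\Pi_{\w}$, where $\Pi_{\bs a}$ is the orthogonal projection onto $\bs a^\perp$.
The vector $A\vv$, and hence $\bxi$, depends only on $Z_0$.
So $Z_0$ and $Z_1$ are independent in the frozen model.
In that model $Z_0$ is Gaussian with covariance at most $I/p$.
It lies in a space of dimension at most $n+p$ whose elements have rank at most two.

\emph{Step 2: The determinant hardly depends on $Z_0$.}
Let $Z_0'$ be an independent draw from the frozen law of $Z_0$, and let $A'$ correspond to $Z_0'+Z_1$.
By \eqref{eq:J} and antisymmetry, for every vector $\bs a$,
\[
\eta|K\bs a|^2\le\bs a^\top K\bs a=(\bs a-A'K\bs a)^\top K\bs a .
\]
Thus $\eta|K\bs a|\le|(I-A'K)\bs a|$.
It follows that $I-A'K$ is invertible and that $K(I-A'K)^{-1}$ has norm at most $1/\eta$.
Now
\[
(I-AK)(I-A'K)^{-1}=I-(A-A')K(I-A'K)^{-1},
\]
and $A-A'$ has rank at most four. Taking determinants,
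\[
\mathcal D(Z_0+Z_1)\le\Gamma\,\mathcal D(Z_0'+Z_1),\qquad\Gamma=\big(1+|Z_0-Z_0'|_{\rm F}/\eta\big)^4 .
\]

\emph{Step 3: Comparison of the two laws.}
Let $\EE'$ average over $Z_0'$.
Given $(\bb,Z_1)$, the true law of $Z_0$ has density
\[
\frac{\mathcal D(Z_0+Z_1)}{\EE'\,\mathcal D(Z_0'+Z_1)}\le\frac1{\EE'\,\Gamma^{-1}}\le\EE'\,\Gamma
\]
with respect to its frozen law.
In the frozen model $\EE\,\Gamma^2\le C_\eta^2$, by the bounds on covariance and dimension in Step~1.
Cauchy--Schwarz proves the claim given $Z_1$, and we average over $Z_1$.
\end{proof}

Define the local fields $\g,\h$ by $\Sigma^{-1}\bb=(\g/\bar\rho,\ \h/\rho)$.
Multiplying by $\Sigma$ and subtracting $\eta\vv$ turns \eqref{eq:pert} into the exact relation
\begin{equation}\label{eq:exact}
\big(\bar\rho\,\g-\bar V\w,\ \rho\,\h-V\uu\big)\in M(\vv),\qquad
V=\frac{\ip{\g}{\w}}{\bar\rho}+\eta,\quad\bar V=\frac{\ip{\h}{\uu}}{\rho}+\eta .
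\end{equation}

\begin{lemma}[Gaussian fields]\label{lem:gauss}
For fixed $\eta$, we have $(\sigma_j,\beta_j,g_j)\Rightarrow(\sigma,\beta,G)$ and $(S_i,h_i)\Rightarrow(S,H)$.
Moreover, $V,\bar V\ge0$ with high probability.
\end{lemma}

\begin{proof}
Put $a=\eta/\bar\rho\in(0,1]$. By \eqref{eq:close}, $1/a=O_\PP(1)$.
Under $Q$, the block $\bxi_1$ has mean $a\g$.
Its covariance is at most $I$, and acts as $(1-a^2)I$ on $\w^\perp$.
So under $Q$ we can write
\[
\bxi_1=a\g+\sqrt{1-a^2}\,\bs\zeta+\bs e,\qquad\bs\zeta\sim\NN(0,I_p),\quad\EE|\bs e|^2\le1 .
\]
Fix real $t_1,t_2,t$.
For $\bs f\in\RR^p$ let $\chi_{\bs f}(t)=p^{-1}\sum_j\exp\big(\mathrm i(t_1\sigma_j+t_2\beta_j+tf_j)\big)$.
We claim that, for every $k\ge1$,
\begin{gather}
\chi_{\bxi_1}(t/a)=e^{t^2/2-t^2/(2a^2)}\chi_{\g}(t)+o_\PP(1),\label{eq:deconv}\\
\nm{\bxi_1-a\g}_k=O_\PP(1),\qquad\ip{\bxi_1-a\g}{\w}=o_\PP(1).\label{eq:rest}
\end{gather}
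Indeed, under $Q$ the error in \eqref{eq:deconv} has second moment at most $2(1+t^2/a^2)/p$.
Also $\EE_Q\nm{\bxi_1-a\g}_k^k\le\EE|G|^k$ and $\EE_Q\ip{\bxi_1-a\g}{\w}^2\le\nm{\w}^2/p$.
Markov's inequality and Lemma~\ref{lem:noise} give the three claims.

Unconditionally, however, $\bxi_1$ is standard Gaussian.
By the law of large numbers, $\chi_{\bxi_1}(t)\to\chi_0\,e^{-t^2/2}$ with $\chi_0=\EE e^{\mathrm i(t_1\sigma+t_2\beta)}$.
The convergence is locally uniform in $t$, because $\chi_{\bxi_1}$ is $\nm{\bxi_1}_1$-Lipschitz.
Since $1/a=O_\PP(1)$, we may insert this in \eqref{eq:deconv} and divide by the exponential factor. We get
\[
\chi_{\g}(t)\to\chi_0\,e^{-t^2/2}.
\]
By \eqref{eq:rest}, $\nm{\g}_k=O_\PP(1)$ for all $k$.
L\'evy's continuity theorem now gives $(\sigma_j,\beta_j,g_j)\Rightarrow(\sigma,\beta,G)$.

For the sign of $V$, let $\vv'$ solve \eqref{eq:pert} with noise $(0,\bxi_2)$.
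By \eqref{eq:mono}, $\ip{\bxi_1}{\w}\ge\ip{\bxi_1}{\w'}$.
The right side tends to zero, because $\w'$ is independent of $\bxi_1$ and $\nm{\w'}=O_\PP(1)$.
With \eqref{eq:rest} this gives $\eta(V-\eta)=\ip{a\g}{\w}\ge-o_\PP(1)$, so $V\ge0$ with high probability.

For $\h$ and $\bar V$, exchange the two blocks and replace $(\sigma_j,\beta_j)$ by $S_i$.
\end{proof}

\subsection{Derivation of the Self-Consistent Equations}

The convergence $\Rightarrow$ can be tested on countably many functions.
So Lemma~\ref{lem:gauss} remains true along some sequence $\eta=\eta_p\to0$, and then $\nm{\bth-\that}\to0$ by \eqref{eq:close}.
Convergence in probability can be checked along subsequences.
We may therefore assume that these limits hold almost surely, and that \eqref{eq:close} and $V,\bar V\ge0$ hold for all large $p$.
Fix such a realization. The argument is now deterministic.

\begin{definition}\label{def:sc}
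A sequence $\vv=(\w,\uu)$, indexed by $p$, is \emph{self-consistent} if there are sequences $V,\bar V\ge0$ and bounded sequences $\rho\ge\nm{\w}$, $\bar\rho\ge\nm{\uu}$ such that
\begin{gather}
\big(\bar\rho\,\g-\bar V\w,\ \rho\,\h-V\uu\big)+\bs e\in M(\vv)\quad\text{with }\nm{\bs e}\to0,\label{eq:sc1}\\
\rho-\nm{\w}\to0,\quad\bar\rho-\nm{\uu}\to0,\quad V\bar\rho-\ip{\g}{\w}\to0,\quad\bar V\rho-\ip{\h}{\uu}\to0.\label{eq:sc2}
\end{gather}
\end{definition}

By \eqref{eq:exact}, the solution of the perturbed problem is self-consistent, with $\bs e=0$.

\begin{lemma}[Stability]\label{lem:unique}
Any two self-consistent sequences satisfy $\nm{\bth-\bth'}\to0$.
\end{lemma}

\begin{proof}
By \eqref{eq:mono} and \eqref{eq:sc1},
\[
2\lambda\nm{\Delta\bth}^2\le
\big[\Delta\rho\,\ip{\h}{\Delta\uu}-\ip{\Delta(\bar V\w)}{\Delta\w}\big]
+\big[\Delta\bar\rho\,\ip{\g}{\Delta\w}-\ip{\Delta(V\uu)}{\Delta\uu}\big]+o(1).
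\]
By \eqref{eq:sc2}, $\bar V\rho$ is bounded, so $\bar V(\rho^2-\nm{\w}^2)\le2\bar V\rho(\rho-\nm{\w})\to0$.
Cauchy--Schwarz then gives
\[
\bar V\ip{\w}{\w-\w'}\ge\bar V\rho\,(\rho-\rho')-o(1)=\ip{\h}{\uu}(\rho-\rho')-o(1).
\]
Add the same inequality with the two sequences exchanged.
This shows that the first bracket is at most $o(1)$.
The second bracket is symmetric.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: Coordinates.}
For $\bth\ne0$, the set $\partial\nm{\bth}_\sd$ consists of the $\bnu$ with $\nu_j\in\nm{\bth}_\sd^{1-\sd}\,\partial(|\theta_j|^\sd/\sd)$.
Put
\begin{equation}\label{eq:emp}
m=\ip{\bbe}{\bth},\quad P=\nm{\bth}_\sd^\sd,\quad\bar P=rP^{-1/s}\nm{\uu}_1,\quad
\sqrt\gamma\,\bar m=\ip{\bS}{\uu}+\bar Vm-c\bar\rho\ip{\bbe}{\g}.
\end{equation}
We have $B\g=D\g-c\ip{\bbe}{\g}\bbe$ and $B\w=D^2\bth-m\bbe$.
So by \eqref{eq:M}, relation \eqref{eq:sc1} with $\bs e=0$ says
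\begin{equation}\label{eq:coord}
\begin{gathered}
\sqrt\gamma\,\bar m\beta_j+\bar\rho\,\sigma_jg_j\in(2\lambda+\bar V\sigma_j^2)\theta_j+\bar P\,\partial\big(|\theta_j|^\sd/\sd\big),\\
-u_i\in\partial\ell\big(mS_i-\rho h_i-rP^{1/\sd}+Vu_i\big).
\end{gathered}
\end{equation}
Set $\tau=m^2+\rho^2$ and $\bar\tau=\bar\rho^2$.
The first line of \eqref{eq:coord} is $\theta_j=\Theta(\sigma_j,\beta_j,g_j)$. If $V>0$, the second is $u_i=U(S_i,h_i)$.
Moreover,
\[
\ip{\bbe}{\g}\to0,\qquad\nm{\w}^2=\nm{D\bth}^2-m^2,\qquad\ip{\g}{\w}=\ip{D\g}{\bth}+o(1).
\]
Hence the eight relations in \eqref{eq:sc2} and \eqref{eq:emp} are, up to $o(1)$, the eight equations \eqref{eq:system} with empirical averages in place of expectations.
The factor $\alpha\gamma$ is $n/p$.
Both $\Theta$ and, for $V>0$, $U$ are jointly continuous in their arguments and parameters.
They grow at most linearly in their arguments, locally uniformly in the parameters.
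So by Lemma~\ref{lem:gauss}, the averages converge to the expectations whenever the parameters converge within this range.

\emph{Step 2: An admissible solution describes the estimator.}
Given an admissible solution, use its parameters to define $\theta'_j=\Theta(\sigma_j,\beta_j,g_j)$ and $u'_i=U(S_i,h_i)$.
These vectors satisfy \eqref{eq:coord} exactly.
By \eqref{eq:system}, they satisfy \eqref{eq:sc2}, and \eqref{eq:emp} up to $o(1)$.
They therefore form a self-consistent sequence, with $\rho'=\nm{\w'}$ and $\bar\rho'=\nm{\uu'}$.
Indeed, the error in \eqref{eq:sc1} combines the vectors $\g,B^{-1}\bbe,B^{-1}\bnu'$ and $\h,\bS,\bs 1$, all of bounded norm, with coefficients that tend to zero.
Lemma~\ref{lem:unique} gives $\nm{\that-\bth'}\to0$.
So the empirical law of $(\sigma_j,\beta_j,\hat\theta_j)$ converges to that of $(\sigma,\beta,\Theta)$, together with its second moments.

\emph{Step 3: Uniqueness.}
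By Step~2, two admissible solutions have the same $\Theta$ almost surely.
They thus share $m$, $\tau$, $P$ and $V^2\bar\tau=\alpha\gamma\,\EE(\mathcal P_{V\ell}(a)-a)^2$, where the variable $a$ of \eqref{eq:U} has full support.
The quantity $\mathcal P_{V\ell}(a)-a$ is non-negative and non-decreasing in $V$, so the two proximal maps coincide.
The loss is not constant, since $\bar\tau>0$, and therefore the two values of $V$ agree.
The channel equations determine the remaining parameters.

\emph{Step 4: Without collapse, an admissible solution exists.}
Suppose that the perturbed solution has $\nm{\bth}$ bounded away from zero along a subsequence.
Since $\rho\ge\nm{\bth}$, relation \eqref{eq:sc2} bounds $\bar V$, and \eqref{eq:emp} then bounds $\bar m$.
By \eqref{eq:coord},
\[
2\lambda|\theta_j|\le\sqrt\gamma\,|\bar m\beta_j|+\bar\rho\,\sigma_j|g_j| .
\]
So all empirical moments of $\bth$ are bounded.
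By H\"older's inequality $P$ stays away from zero, and $\bar P$ is bounded.
Also $\bar\rho$ stays away from zero: otherwise $\nm{\uu}$, $\bar V$, $\bar m$ and hence $\nm{\bth}$ would vanish along a further subsequence.
Thus $V$ is bounded too.
Extract a subsequence along which all eight parameters converge.
By Step~1 the limit satisfies the prior equations.
It has $V>0$, because $\Theta$ is a non-decreasing, non-constant function of $G$.
So it also satisfies the channel equations, and it is admissible.
Consequently, if there is no admissible solution, then $\nm{\that}\to0$.

This proves the theorem for test functions of at most quadratic growth, which gives \eqref{eq:overlaps} for all $s\ge2$.
Lemma~\ref{lem:moments} extends it to polynomial growth.
\end{proof}

\subsection{Higher Moments}

The overlaps and the errors require the next lemma only when $s<2$ or $q<2$.

\begin{lemma}\label{lem:moments}
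For every finite $k\ge1$, $\nm{\that}_k=O_\PP(1)$.
\end{lemma}

\begin{proof}
Set the column $X_j$ to zero, and let $(\bth^{(j)},\uu^{(j)})$ solve the resulting conditions \eqref{eq:kkt}, with $\uu^{(j)}$ of least norm.
Then $\theta^{(j)}_j=0$, since a nonzero value only increases the risk.
So the original risk $\mathcal L$ has a subgradient at $\bth^{(j)}$ whose only nonzero entry is $-X_j^\top\uu^{(j)}$.
Strong convexity gives
\[
2\lambda|\hat\theta_j|\le2\lambda|\that-\bth^{(j)}|\le|X_j^\top\uu^{(j)}| .
\]
Condition on the scores $T_i=\wstar^\top\z_i$, the labels and all features other than the $j$th.
This fixes $\uu^{(j)}$.
The $x_{ij}$ are then independent Gaussians, with variance at most $\sigma_j^2/p$ and with some means $\mu_i$.
By Gaussian regression, the $\mu_i$ are themselves centered Gaussians of variance
\[
\frac{(\beta_j/p)^2}{\Var(T_i\mid x_{il},\,l\ne j)}\le\frac{\sigma_1^2\beta_j^2}{p^2},
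\qquad\text{because}\quad\Var(T_i\mid\x_i)=1-\frac{\nm{\bbe}^2}{\sigma_1^2}\ge\frac1{\sigma_1^2}.
\]
Thus $X_j^\top\uu^{(j)}$ is conditionally Gaussian.
Its variance is at most $\sigma_j^2\nm{\uu^{(j)}}^2$, and its mean has modulus at most $\sqrt p\,|\bs\mu|\,\nm{\uu^{(j)}}$. Therefore
\[
\EE\big[|\hat\theta_j|^k;\ \nm{\uu^{(j)}}\le C\big]\le C_k(1+|\beta_j|^k).
\]
By Lemma~\ref{lem:bound}, with high probability $\nm{\uu^{(j)}}\le C$ for all $j$ at once.
Average over $j$ and apply Markov's inequality.
\end{proof}

\subsection{Rewriting of the Equations and Specialization for \texorpdfstring{$s=2$}{s=2}}\label{app:rewrite}

To recover the notation of \citet{VZL}, put $\rho=\sqrt{\tau-m^2}$ and $\omega=mT-\rho YH$.
The variable $YH$ is standard Gaussian and independent of $(T,Y)$.
So $\omega\sim\NN(0,\tau)$, and given $\omega$ we have $T\sim\NN(m\omega/\tau,\rho^2/\tau)$.
Their $\mathcal Z_0$ is the law of $Y$ given $\omega$, and their $f_\ell(Y,\omega)$ is $YU$.
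Their $\partial_\omega\mathcal Z_0$ is the derivative in the conditional mean of $T$.
It inserts the factor $(T-m\omega/\tau)\tau/\rho^2=Y(S+mH/\rho)$.
Gaussian integration by parts gives $\EE[HU]=-\rho\,\EE[\partial_\omega f_\ell]$.
The channel equations in \eqref{eq:system} thus become
\begin{align*}
\bar m&=\alpha\sqrt\gamma\;\EE_\omega\sum_y\partial_\omega\mathcal Z_0\,f_\ell,&
\bar\tau&=\alpha\gamma\;\EE_\omega\sum_y\mathcal Z_0\,f_\ell^2,\\
\bar V&=-\alpha\gamma\;\EE_\omega\sum_y\mathcal Z_0\,\partial_\omega f_\ell,&
\bar P&=\alpha\gamma\,rP^{-1/s}\;\EE_\omega\sum_yy\,\mathcal Z_0\,f_\ell .
\end{align*}
For $s=2$, we have $\Theta=(\sqrt\gamma\,\bar m\beta+\sqrt{\bar\tau}\,\sigma G)/(2\lambda+\bar P+\bar V\sigma^2)$.
Averaging over \eqref{eq:blocks} with $\EE W^2=1$ gives \eqref{eq:s2}.

\subsection{Limits of the Error Metrics}

\begin{proof}[Proof of Theorem~\ref{thm:metrics}]
We reduce the attack to a dual norm, as \citet{VZL} do.
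By Hahn--Banach, the norm of a linear form on $\wstar^\perp$ is the least norm of an extension to $\RR^d$.
So the best consistent attack lowers the signed margin $y\,\that^\top\x$ by exactly $\tilde\varepsilon\,\mathcal C_d$, where
\[
\mathcal C_d^\qd=\min_{\kappa\in\RR}\frac1d\sum_{j\le d}\big|(F^\top\that)_j-\kappa w_{\star j}\big|^\qd .
\]
On the signal block, which is a fraction $\gamma_0/\gamma$ of the $d$ coordinates, $(F^\top\that)_j=\sqrt{\gamma/\gamma_0}\,\hat\theta_j$. Elsewhere it is zero.
By Theorem~\ref{thm:main} and Assumption~\ref{asm:target}, the average converges for each $\kappa$ to the expression that defines $\mathcal C$.
These functions of $\kappa$ are convex and their limit is coercive, so $\mathcal C_d\to\mathcal C$.

Let $m_d,\tau_d$ be the first two overlaps in \eqref{eq:overlaps}.
Given the training data, the signed margin of a fresh sample has the law of $m_dS+\sqrt{\tau_d-m_d^2}\,H$.
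The limit of this law has no atoms, because $\tau>m^2$.
Both formulas follow.
\end{proof}

\begin{remark}[The well-specified model]
The same reduction gives Theorem~3.12 of \citet{VZL}, which has $s=2$ and $\x=\z$ and takes the limits $m,\tau$ from earlier work.
There the law of the estimator is invariant under rotations that fix $\wstar$.
Its component orthogonal to $\wstar$ is therefore a rescaled projection of a standard Gaussian vector, and
\[
\mathcal C_d\to\sqrt{\tau-m^2}\,\min_\kappa\big(\EE|G-\kappa W|^\qd\big)^{1/\qd}.
\]
The function of $\kappa$ is even and convex, so its minimum is at zero.
The resulting value is their constant $\mathcal A$.
\end{remark}

\end{document}
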